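# ON SOURCE-TYPE LAVRENTIEV REGULARIZATION FOR THE HEAT EQUATION AND FULLER'S PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study source-type Lavrentiev regularization for boundary control of the heat equation with bilateral state constraints. We include a variant of Neitzel and Tröltzsch in which the control cost is replaced by a volume norm of the auxiliary state. For smooth domains of any dimension, constant coefficients and a Slater condition, we find necessary and sufficient conditions on the parameters for convergence to the original solution for all desired states. With a fixed weight, the variant loses the control cost in the limit. If the weight is proportional to $\lambda^{-1/2}$, where $\lambda$ is the Lavrentiev parameter, and the auxiliary Tikhonov term is omitted, a boundary layer creates a new cost. This cost is the value function of Fuller's problem. It has degree $5/2$ in the control and is singular at the state bounds. In this regime, unless the limit control vanishes, the regularized multiplier changes sign infinitely often along some boundary normals for every small $\lambda$.

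**Mathematics Subject Classification.** 49K20, 49J45, 49N10, 35B25.

## 1. Introduction

We ask which control problem is solved in the limit when state constraints are regularized through a source representation of the control. The model problem is

$$(PB)\qquad \min\ \tfrac12\|y-y_d\|_Q^2+\tfrac\nu2\|u\|_\Sigma^2$$

subject to

$$y_t-\Delta y=0\ \text{ in }Q=\Omega\times(0,T),\qquad \partial_ny+\alpha y=u\ \text{ on }\Sigma=\Gamma\times(0,T),\qquad y(\cdot,0)=0$$

and $y_a\le y\le y_b$ in $Q$. Here $\|\cdot\|_D$ is the norm of $L^2(D)$. We write $y=Su$ with $S:L^2(\Sigma)\to L^2(Q)$, and denote the feasible set by $U_{ad}$ and the optimal control by $\bar u$.

Lavrentiev regularization, due to Meyer, Rösch and Tröltzsch [8], replaces the measure-valued multipliers of state constraints by functions. Tröltzsch and Yousept [13, 14] adapted it to elliptic boundary control by the ansatz $u=S^*v$. Neitzel and Tröltzsch [11] treated $(PB)$; see also [10] for purely time-dependent controls. For $(PB)$, the ansatz means $u=z|_\Sigma$, where

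$$-z_t-\Delta z=v,\qquad \partial_nz+\alpha z=0,\qquad z(\cdot,T)=0.\tag{1.1}$$

With $z$, $u$ and $y$ determined by $v\in L^2(Q)$ in this way, we consider the family

$$(PR)\qquad \min\ \tfrac12\|y-y_d\|_Q^2+\tfrac{\nu_0}2\|u\|_\Sigma^2+\tfrac\kappa2\|z\|_Q^2+\tfrac\varepsilon2\|v\|_Q^2\quad\text{subject to}\quad y_a\le y+\lambda v\le y_b .$$

The main method of [11] is the case $\nu_0=\nu$, $\kappa=0$. Its convergence theorem assumes $\varepsilon=c_0\lambda^{1+c_1}$ with $0\le c_1<1$, a Slater condition, and $\bar u\in L^s(\Sigma)$ for some $s>N+1$. At the end of [11, Section 3.3], the variant $\nu_0=0$, $\kappa=\nu$ is proposed and reported to give better results in some cases. We know of no analysis of this variant. The convergence theorems known to us concern $\kappa=0$ and give sufficient conditions.

Under Assumption 1.1 below, we obtain three results.

First, we identify the limit problem when $\kappa^2\lambda$ and $\kappa^3\varepsilon$ converge and $\lambda^2=o(\kappa+\varepsilon)$, see Theorem 3.1. For $\varepsilon=0$ and $\kappa^2\lambda\to A>0$, the volume term turns into a boundary cost comparable to

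$$\sqrt A\int_\Sigma\frac{|u|^{5/2}}{\min(y-y_a,\;y_b-y)^{1/2}} .$$

The exact integrand is the value function of Fuller's problem [5, 7, 15], with control bounds given by the distances of the state to $y_a$ and $y_b$.

Second, the regularized controls converge to $\bar u$ for all $y_d$ if and only if

$$\frac{\lambda^2}{\kappa+\varepsilon}\to0,\qquad \kappa^2\lambda\to0,\qquad \nu_0+\sqrt2\,(\kappa^3\varepsilon)^{1/4}\to\nu .$$

No regularity of $\bar u$ is assumed, see Theorem 3.3.

Third, the chattering known from Fuller's problem is already present for small positive $\lambda$ when $\varepsilon=0$. It occurs next to the part of $\Sigma$ where the limit control is nonzero and the bounds are inactive. Theorem 4.3 gives the precise statement.

The passage to the limit follows the usual scheme of $\Gamma$-convergence [2], and boundary energies generated by layers are familiar from phase transitions [9]. Lemma 4.1 is a local version of the compact support property studied by Bernis [1] for higher order elliptic equations. Christof [4] constructed a parabolic boundary control that chatters in time by a different mechanism. Here the oscillation is in space and is caused by the regularization itself.

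Section 2 treats the boundary layer, Section 3 the limits, and Section 4 the multipliers.

**Assumption 1.1.** *The domain $\Omega\subset\mathbb R^N$, $N\ge1$, is bounded with $C^\infty$-boundary $\Gamma$. The numbers $\alpha\ge0$, $\nu>0$ and $\nu_0\ge0$ are fixed, $y_d\in L^2(Q)$, and $y_a,y_b\in C(\bar Q)$. There are $\hat u\in L^\infty(\Sigma)$ and $\eta>0$ with*

$$y_a+\eta\le S\hat u\le y_b-\eta\quad\text{in }\bar Q .$$

*The parameters satisfy $\lambda_n>0$, $\kappa_n,\varepsilon_n\ge0$, $\kappa_n+\varepsilon_n>0$ and $\lambda_n,\varepsilon_n\to0$.*

A constant factor $\beta>0$ in front of the control, as in [11], can be removed by scaling. We use the following known result [3, 12].

**Theorem 1.2.** *The operator $S$ is bounded from $L^2(\Sigma)$ to $W(0,T)$. It is compact from $L^s(\Sigma)$ to $C(\bar Q)$ for $s>N+1$.*

After decreasing $\eta$, we may therefore take $\hat u\in\mathcal D:=C_c^\infty(\Sigma)$. Note that $y_a(\cdot,0)<0<y_b(\cdot,0)$ and that $S$ is injective. Comparison principles and standard parabolic regularity [6] are used freely.

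The feasible set of $(PR)$ is the image of $\{w:y_a\le w\le y_b\}$ under $(\lambda+SS^*)^{-1}$, and the objective is strictly convex. Hence there is a unique solution $v_n$, with associated $z_n,u_n,y_n$. We write the objective as $J_n(v)=F(u)+\frac12E_n(v)$, where

$$F(u)=\tfrac12\|Su-y_d\|_Q^2+\tfrac{\nu_0}2\|u\|_\Sigma^2,\qquad E_n(v)=\kappa_n\|z\|_Q^2+\varepsilon_n\|v\|_Q^2 ,$$

and we set

$$A_n=\kappa_n^2\lambda_n,\qquad B_n=\kappa_n^3\varepsilon_n,\qquad L=\partial_t-\Delta,\qquad L^*=-\partial_t-\Delta .$$

Let $d$ be the distance to $\Gamma$ and $Q_h=Q\cap\{d<h\}$. For $P=(x,t)\in\Sigma$, let $P_r$ be the point at time $t$ and distance $r$ on the inner normal through $x$. Then $(P,r)$ are smooth coordinates for $0\le r\le d_0$, with some $d_0>0$ and Jacobian $1+O(r)$. Finally, $\chi$ is a smooth function with $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$.

## 2. The boundary layer

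### 2.1. The cell problem

If $z$ has the profile $\zeta(\kappa d)$, then $\lambda v$ equals $-\kappa^2\lambda\zeta''$ to leading order. This suggests the following definition. For $A,B,a,b\ge0$ and $u\in\mathbb R$, let

$$\Phi_{A,B}(u,a,b)=\inf\Big\{\int_0^\infty\big(\zeta^2+B(\zeta'')^2\big)dr:\ \zeta(0)=u,\ \zeta'(0)=0,\ -b\le A\zeta''\le a\Big\},\tag{2.1}$$

where $\zeta\in H^2_{loc}[0,\infty)$. For $B=0$ and $A=a=b=1$, this is Fuller's problem. Clearly $\Phi_{A,B}(0,a,b)=0$. For $A>0$, scaling gives

$$\Phi_{A,0}(u,a,b)=\sqrt A\,|u|^{5/2}\,\Phi_{1,0}(\operatorname{sign}u,a,b).$$

**Lemma 2.1.** *Let $m=\min(a,b)$.*

*(a) We have $\Phi_{0,B}(u,a,b)=\sqrt2B^{1/4}u^2$.*

*(b) For $A>0$ and $u\ne0$, the value $\Phi_{A,B}(u,a,b)$ lies between two positive constant multiples of $B^{1/4}u^2+(A/m)^{1/2}|u|^{5/2}$. In particular, it is infinite if $m=0$.*

*(c) The function $\Phi_{A,B}$ is convex. On $\{m>0\}$ it is continuous, and there the infimum may be restricted to $\zeta\in C_c^\infty[0,\infty)$ with $-b<A\zeta''<a$.*

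*Proof.* (a) For $B=0$, take $\zeta=u\chi(r/\ell)$ and let $\ell\to0$. Otherwise, scale to $B=1$ and use

$$\int_0^\infty\big(\zeta^2+(\zeta'')^2\big)=\sqrt2u^2+\int_0^\infty(\zeta''+\sqrt2\zeta'+\zeta)^2 .$$

The last integral vanishes for an exponentially decaying $\zeta$ with the given initial data.

(b) The upper bound follows from $\zeta=u\chi(r/\ell)$ with $\ell=B^{1/4}+C(A|u|/m)^{1/2}$. For the lower bound, note that $\Phi_{A,B}\ge\Phi_{0,B}$, and assume $u>0$ by symmetry. From $\zeta\ge u-br^2/(2A)$ we get $\int\zeta^2\ge c\,u^{5/2}(A/b)^{1/2}$. With $\psi=r\chi(r/\ell)\ge0$, we also have

$$u=\int\psi\zeta''-\int\psi''\zeta\le C\ell^2a/A+C\ell^{-1/2}\|\zeta\|_{L^2}.$$

Choosing $\ell=c(Au/a)^{1/2}$, or letting $\ell\to\infty$ if $a=0$, gives the same bound with $a$ in place of $b$.

(c) The objective in (2.1) is convex, and the constraints are jointly linear. So $\Phi_{A,B}$ is convex, and it is continuous on $\{m>0\}$, where it is finite.

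For the last claim, only $u\ne0$ and $A+B>0$ remain to be considered. An admissible $\zeta$ of finite cost has $\zeta''\in L^2$ or $\zeta''\in L^\infty$, so $\zeta$ and $\zeta'$ tend to zero at infinity. Replacing $\zeta$ by $\zeta(\rho\,\cdot)$ with $\rho<1$ gives a uniform margin in the inequalities. Now multiply by $\chi(r/R)$ with $R$ large, extend evenly, mollify, and restore $\zeta(0)=u$ by a factor close to one. These steps preserve a margin and change the cost arbitrarily little. $\square$

For $u\in U_{ad}$, the trace of $Su$ satisfies the bounds on $\Sigma$. We can thus define the convex functional

$$\mathcal E_{A,B}(u)=\int_\Sigma\Phi_{A,B}(u,\ Su-y_a,\ y_b-Su).$$

### 2.2. Approximation by smooth controls

Let $\mathcal D_{ad}$ be the set of all $u\in\mathcal D$ with $y_a<Su<y_b$ in $\bar Q$, and let

$$Y_{ad}=\{y\in\overline{\operatorname{ran}S}:\ y_a\le y\le y_b\}\subset L^2(Q).$$

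**Lemma 2.2.** *(a) If $u\in U_{ad}$ and $\mathcal E_{A,B}(u)<\infty$, there are $u_k\in\mathcal D_{ad}$ with $u_k\to u$ in $L^2(\Sigma)$ and $\limsup\mathcal E_{A,B}(u_k)\le\mathcal E_{A,B}(u)$.*

*(b) The set $Y_{ad}$ is the closure of $S\mathcal D_{ad}$, and hence of $SU_{ad}$.*

*Proof.* We begin with an argument common to both parts. Given $\vartheta>0$, choose a smooth function $g$ on $\Gamma\times[-1,T]$ that vanishes near $t=-1$, is nonnegative for $t\le0$, and satisfies $y_b+\vartheta\le g\le y_b+2\vartheta$ for $t\ge0$. Let $\psi$ solve $L\psi=0$ with Dirichlet data $g$ and $\psi(\cdot,-1)=0$. Then $\psi$ is smooth, $\psi(\cdot,0)\ge0$, and $\psi\le y_b+3\vartheta$ near $\bar\Sigma$.

Suppose that $u_k\in L^\infty(\Sigma)$, that $Su_k\to y\in Y_{ad}$ in $L^2(Q)$, and that for every $\vartheta$

$$Su_k\le\psi\quad\text{for large }k,\tag{2.2}$$

together with the analogous lower bound. Extended by zero to $t<0$, the states solve the heat equation, so they converge uniformly away from $\bar\Sigma$. Together with (2.2), this shows that the violation of the constraints tends to zero uniformly.

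By Theorem 1.2, this remains true if we replace $u_k$ by an element of $\mathcal D$ at distance at most $1/k$ in $L^{N+2}(\Sigma)$. For fixed $\theta\in(0,1)$ and large $k$, we then have

$$u_k^\theta:=(1-\theta)u_k+\theta\hat u\in\mathcal D_{ad},$$

and $Su_k^\theta$ has distance at least $\theta\eta/2$ from both bounds.

(a) Put $p=5/2$ if $A>0$ and $p=2$ otherwise. By Lemma 2.1, $u\in L^p(\Sigma)$. For $\tau>0$, let $e=G_\tau f$ solve

$$Le=0,\qquad \tau(\partial_ne+\alpha e)+e=f,\qquad e(\cdot,0)=0 .$$

The map $f\mapsto(G_\tau f)|_\Sigma$ is a contraction in $L^2$ and in $L^\infty$, so it is uniformly bounded in $L^p$. If $f\in\mathcal D$ and $\tilde f$ is the solution with Dirichlet data $f$, then $G_\tau f=\tilde f-\tau G_\tau(\partial_n\tilde f+\alpha\tilde f)$. By density, $(G_\tau f)|_\Sigma\to f$ in $L^p$ as $\tau\to0$, for all $f\in L^p(\Sigma)$.

Let $y=Su$ and $y_\tau=G_\tau(y|_\Sigma)$. Then $y_\tau=Su_\tau$ with

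$$u_\tau=\tau^{-1}(y-y_\tau)|_\Sigma=(G_\tau u)|_\Sigma .$$

The first expression shows that $u_\tau$ is bounded, and the second that $u_\tau\to u$ in $L^p$. For small $\tau$ we have $\tau(\partial_n\psi+\alpha\psi)+\psi\ge y_b\ge y$ on $\Sigma$, so comparison gives (2.2).

The resulting controls $u_k^\theta$ converge in $L^p$ to $u^\theta=(1-\theta)u+\theta\hat u$, and the traces of their states converge in $L^2$. Lemma 2.1 and Vitali's theorem yield

$$\mathcal E_{A,B}(u_k^\theta)\to\mathcal E_{A,B}(u^\theta)\le(1-\theta)\mathcal E_{A,B}(u)+\theta\,\mathcal E_{A,B}(\hat u).$$

A diagonal sequence with $\theta\to0$ proves (a).

(b) Let $y\in Y_{ad}$. Interior estimates give $|\nabla y|+|\nabla^2y|\le Cd^{-2}$. Take a smooth vector field $X$ that equals $\nabla d$ near $\Gamma$, and set $\tilde y_h(x,t)=y(x+hX(x),t)$ for small $h>0$. This function is smooth, vanishes for $t\le0$, and satisfies $|L\tilde y_h|\le Ch(d+h)^{-2}$.

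Let $y_h$ solve the heat equation with the initial and Dirichlet data of $\tilde y_h$. It is smooth and thus the state of a bounded control. If $-\Delta\omega=1$ in $\Omega$ and $\omega|_\Gamma=0$, then $\omega\le Cd$, and duality gives

$$\|y_h-\tilde y_h\|_{L^1(Q)}\le\int_Q\omega\,|L\tilde y_h|\le Ch|\log h| .$$

The functions $y_h$ and $\tilde y_h$ are uniformly bounded, so $y_h\to y$ in $L^2(Q)$. Since $y_b$ is continuous, $y_h\le y_b+\vartheta$ on $\Sigma$ for small $h$, and (2.2) follows by comparison. The states $Su_k^\theta$ therefore approximate $y$. $\square$

### 2.3. Construction and estimation of auxiliary controls

**Lemma 2.3.** *Let $A_n\to A<\infty$, $B_n\to B<\infty$, $u\in\mathcal D_{ad}$ and $\vartheta>0$. Then there are $\eta'>0$ and, for large $n$, controls $\hat v_n$ with*

$$S^*\hat v_n=u,\qquad y_a+\eta'\le Su+\lambda_n\hat v_n\le y_b-\eta',\qquad \limsup E_n(\hat v_n)\le\mathcal E_{A,B}(u)+\vartheta .$$

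*Proof.* Let $Z\in C_c^\infty(\Sigma\times[0,\infty))$ satisfy $Z(\cdot,0)=u$ and $Z_r(\cdot,0)=0$. For small $h$, define $z_h(P_d)=(1+\alpha d)Z(P,d/h)$ and extend it by zero. It satisfies the boundary and terminal conditions in (1.1). Thus $v_h=L^*z_h$ is supported in $\{d\le Ch\}$ and

$$S^*v_h=u,\qquad v_h(P_d)=-h^{-2}\big(Z_{rr}(P,d/h)+O(h)\big).\tag{2.3}$$

Suppose first that $A=B=0$. Then $\rho_n=\lambda_n^{1/2}+\varepsilon_n^{1/3}$ satisfies $(1+\kappa_n)\rho_n\to0$. Take $Z=u\chi(r)$ and $h_n=(\rho_n/(1+\kappa_n))^{1/2}$. We obtain

$$|\lambda_nv_{h_n}|\le C\lambda_nh_n^{-2}\to0,\qquad E_n(v_{h_n})\le C(\kappa_nh_n+\varepsilon_nh_n^{-3})\to0 .$$

If $A+B>0$, then $\kappa_n\to\infty$, and we take $h_n=1/\kappa_n$. At each $P\in\bar\Sigma$, consider (2.1) with the data $(u,Su-y_a,y_b-Su)(P)$. By Lemma 2.1(c), there is $\zeta_P\in C_c^\infty[0,\infty)$ with $\zeta_P(0)=1$ and $\zeta_P'(0)=0$ such that $u(P)\zeta_P$ is strictly admissible and exceeds the infimum by less than $\vartheta/|\Sigma|$. By continuity, $u(P')\zeta_P$ has the same properties at all $P'$ near $P$.

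Choose a finite smooth partition of unity $\{\pi_j\}$ subordinate to these neighborhoods, with associated profiles $\zeta_j$, and put $Z=u\sum_j\pi_j\zeta_j$. By convexity, $Z(P,\cdot)$ has both properties at every $P$. By compactness, the margin is uniform. The assertion now follows from (2.3) and the substitution $r=\kappa_nd$. $\square$

**Lemma 2.4.** *There are $C,h_0>0$ with the following property. Let $v\in L^2(Q)$, with associated $z,u,y$, satisfy $|y+\lambda_nv|\le M$. Then, for $0<h\le h_0$,*

$$h^2\|\nabla z\|_{Q_h}^2\le C\big(\|z\|_Q^2+h^4\|v\|_{Q_{2h}}^2\big),\qquad \lambda_n^2\|v\|_{Q_{2h}}^2\le Ch\big(M^2+\|u\|_\Sigma^2\big).\tag{2.4}$$

*For $0<R\le h_0\kappa_n$, we have*

$$\|u\|_\Sigma^2\le\frac{CE_n(v)}R+C\min\Big\{\frac{R^3E_n(v)}{B_n},\ \frac{R^4}{A_n^2}\big(M^2+\|u\|_\Sigma^2\big)\Big\},\tag{2.5}$$

*where the first entry of the minimum is omitted if $B_n=0$.*

*Proof.* Testing (1.1) with $\chi(d/h)^2z$ and using $\alpha\ge0$ gives the first inequality. The second follows from

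$$\|y\|_{Q_{2h}}^2\le Ch\|y\|_{L^2(0,T;H^1(\Omega))}^2\le Ch\|u\|_\Sigma^2 .$$

The trace inequality along normals then yields

$$\|u\|_\Sigma^2\le C\big(h^{-1}\|z\|_{Q_h}^2+h\|\nabla z\|_{Q_h}^2\big)\le C\big(h^{-1}\|z\|_Q^2+h^3\|v\|_{Q_{2h}}^2\big).$$

Take $h=R/\kappa_n$, and estimate $\|v\|_{Q_{2h}}^2$ either by $E_n(v)/\varepsilon_n$ or by (2.4). $\square$

## 3. Passage to the limit

### 3.1. The limit problem

**Theorem 3.1.** *Let Assumption 1.1 hold. Suppose that $A_n\to A<\infty$, $B_n\to B<\infty$ and $\lambda_n^2/(\kappa_n+\varepsilon_n)\to0$.*

*(i) If $\nu_0+A+B>0$, then*

$$(PL)\qquad \min_{u\in U_{ad}}\ F(u)+\tfrac12\mathcal E_{A,B}(u)$$

*has a unique solution $u^*$. We have $u_n\to u^*$ strongly in $L^2(\Sigma)$, and the optimal values converge.*

*(ii) If $\nu_0=A=B=0$, then $y_n$ converges strongly in $L^2(Q)$ to the projection of $y_d$ onto $Y_{ad}$.*

*Proof.* Lemmas 2.3 and 2.2(a) give

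$$\limsup J_n(v_n)\le\inf(PL)<\infty .\tag{3.1}$$

In particular, $\|y_n\|_Q$ and $E_n(v_n)$ are bounded. For $\varphi\in C_c^\infty(Q)$ we have $(v_n,\varphi)=(z_n,L\varphi)$, so $(\kappa_n+\varepsilon_n)(v_n,\varphi)^2$ is bounded. Hence $\lambda_nv_n\to0$ in distributions, and every weak accumulation point of $\{y_n\}$ lies in $Y_{ad}$.

In case (ii), (3.1) and Lemma 2.2(b) give $\limsup\|y_n-y_d\|_Q\le\operatorname{dist}(y_d,Y_{ad})$. This identifies the weak limit as the projection and implies strong convergence.

In case (i), $\{u_n\}$ is bounded. This is clear if $\nu_0>0$. Otherwise it follows from (2.5), with $R=1$ if $B>0$ and with a small fixed $R$ if $A>0$. Along a subsequence, $u_n\rightharpoonup u^*\in U_{ad}$. We claim that

$$\mathcal E_{A,B}(u^*)\le\liminf E_n(v_n).\tag{3.2}$$

Only the case $A+B>0$ requires a proof. Then $\kappa_n\to\infty$, and we set

$$Z_n(P,r)=z_n(P_{r/\kappa_n}),\qquad V_n(P,r)=\kappa_n^{-2}v_n(P_{r/\kappa_n}).$$

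The sequences $Z_n$, $V_n$ and $\partial_rZ_n$ are bounded in $L^2(\Sigma\times(0,R))$ for each $R$. For $Z_n$, and for $V_n$ if $B>0$, this follows from the bound on $E_n(v_n)$. For $V_n$ if $A>0$, and then for $\partial_rZ_n$, it follows from (2.4). We pass to weak limits $Z$ and $V$ along a further subsequence.

For $\varphi\in C_c^\infty(\Sigma\times[0,\infty))$ and $\varphi_n(P_d)=\varphi(P,\kappa_nd)$, Green's formula reads

$$\int_Qv_n\varphi_n=\int_Qz_nL\varphi_n+\int_\Sigma u_n(\partial_n\varphi_n+\alpha\varphi_n).$$

Dividing by $\kappa_n$ and passing to the limit, we obtain

$$\iint V\varphi=-\iint Z\varphi_{rr}-\int_\Sigma u^*\varphi_r(\cdot,0).$$

Thus $Z_{rr}=-V$, $Z(\cdot,0)=u^*$ and $Z_r(\cdot,0)=0$.

Since $\nabla y_n$ is bounded in $L^2(Q)$, the difference $y_n(P_{r/\kappa_n})-y_n(P)$ tends to zero in $L^2(\Sigma\times(0,R))$. The regularized constraints therefore pass to the weak limit and give

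$$y_a(P)\le(Su^*)(P)-AZ_{rr}(P,r)\le y_b(P).$$

So $Z(P,\cdot)$ is admissible in (2.1) for almost every $P$. By weak lower semicontinuity,

$$\mathcal E_{A,B}(u^*)\le\int_\Sigma\int_0^\infty(Z^2+BV^2)\le\liminf E_n(v_n),\tag{3.3}$$

which proves (3.2).

By (3.1) and (3.2), $u^*$ solves $(PL)$, and we have $F(u_n)\to F(u^*)$ and $E_n(v_n)\to\mathcal E_{A,B}(u^*)$. The solution is unique because $F$ is strictly convex.

If $\nu_0>0$, then $\|u_n\|_\Sigma\to\|u^*\|_\Sigma$, and the convergence is strong. If $A+B>0$, equality holds in (3.3). Each of the two terms is lower semicontinuous, so $\kappa_n\|z_n\|_Q^2\to\int_\Sigma\int_0^\infty Z^2$. This implies $Z_n\to Z$ strongly in $L^2(\Sigma\times(0,1))$. With norms taken on that set,

$$\|u_n-u^*\|_\Sigma^2\le C\|Z_n-Z\|\big(\|Z_n-Z\|+\|\partial_r(Z_n-Z)\|\big)\to0 .$$

By uniqueness of $u^*$, the whole sequence converges. $\square$

**Remark 3.2.** For $A>0$, Lemma 2.1(b) shows that $u^*\in L^{5/2}(\Sigma)$. For $N=1$, the limit state is therefore continuous. Moreover, $u^*=0$ almost everywhere on the part of $\Sigma$ where the state touches a bound. In this sense the new cost acts as a barrier.

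### 3.2. Necessary and sufficient conditions for consistency

We call the parameters *consistent* if $u_n\to\bar u$ in $L^2(\Sigma)$ for every $y_d\in L^2(Q)$. The domain and the bounds are kept fixed.

**Theorem 3.3.** *Under Assumption 1.1, the parameters are consistent if and only if*

$$\text{(C1)}\ \ \frac{\lambda_n^2}{\kappa_n+\varepsilon_n}\to0,\qquad\text{(C2)}\ \ \kappa_n^2\lambda_n\to0,\qquad\text{(C3)}\ \ \nu_0+\sqrt2(\kappa_n^3\varepsilon_n)^{1/4}\to\nu .$$

*Proof.* Under (C1)–(C3), problem $(PL)$ coincides with $(PB)$ by Lemma 2.1(a), and Theorem 3.1(i) applies. Conversely, let the parameters be consistent.

*Step 1: (C1) holds.* We first construct an infeasible control $u^\sharp$ and a function $f$ with

$$S^*f=0,\qquad y_a\le Su^\sharp+f\le y_b .\tag{3.4}$$

Let $\phi$ be $d^2$ times a smooth cutoff function that equals one near $\Gamma\times\{T/2\}$ and has small support. Then $S^*L^*\phi=\phi|_\Sigma=0$, and $L^*\phi\le-1$ in a neighborhood $W$ of $\Gamma\times\{T/2\}$.

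Let $\psi_h$ solve the heat equation with zero initial data and Dirichlet data $\chi(|t-T/2|/h)$. It is the state of a bounded control and satisfies $0\le\psi_h\le1$. As $h\to0$, it tends to zero uniformly outside $W$. The largest $c_h$ with $S\hat u+c_h\psi_h\le y_b$ is at most $\|y_b-y_a\|_\infty$. Fix $h$ such that $(c_h+1)\psi_h\le\eta/2$ outside $W$. For small $\tau>0$, the state

$$Su^\sharp=S\hat u+(c_h+\tau)\psi_h$$

exceeds $y_b$ somewhere and satisfies (3.4) with $f=\tau L^*\phi$.

Suppose now that $\kappa_n+\varepsilon_n\le C\lambda_n^2$ along a subsequence. The controls

$$v_n^\sharp=(\lambda_n+SS^*)^{-1}(Su^\sharp+f)\tag{3.5}$$

are feasible for $(PR)$. We apply the spectral theorem, which was used for the source representation in [14]. It shows that $\lambda_nv_n^\sharp$ is bounded and that

$$S^*v_n^\sharp=(\lambda_n+S^*S)^{-1}S^*Su^\sharp\to u^\sharp .$$

In particular, $E_n(v_n^\sharp)$ is bounded. Put $e=(Su^\sharp-y_b)_+\ne0$ and $y_d=ke$ with $k>0$. From $J_n(v_n)\le J_n(v_n^\sharp)$ we get $k(e,SS^*v_n^\sharp-y_n)\le C$, with $C$ independent of $k$ and $n$. By consistency,

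$$k\|e\|_Q^2\le k(e,Su^\sharp-S\bar u)\le C ,$$

which fails for large $k$.

*Step 2: $A_n+B_n$ is bounded.* Every $u\in\mathcal D_{ad}$ solves $(PB)$ for a suitable target. Indeed, $u=S^*v$ for some $v$ by (2.3), and $y_d=Su+\nu v$ gives

$$S^*(Su-y_d)+\nu u=0 .\tag{3.6}$$

Choose two targets $y_d^1,y_d^2$ with different solutions $\bar u^1,\bar u^2$. Adding the variational inequalities of the two regularized problems yields $E_n(v_n^1-v_n^2)\le\|y_d^1-y_d^2\|_Q^2$.

If $A_n+B_n\to\infty$ along a subsequence, then $\kappa_n\to\infty$. We apply (2.5) to $v_n^1-v_n^2$ with $M=\|y_b-y_a\|_\infty$. In the limit, $\|\bar u^1-\bar u^2\|_\Sigma^2\le C/R$ for every $R$, a contradiction.

*Step 3: (C2) and (C3) hold.* Let $(A,B)$ be an accumulation point of $(A_n,B_n)$. By Theorem 3.1 and consistency, each $u\in\mathcal D_{ad}$ also solves $(PL)$ for the target in (3.6). Set

$$D(u)=\mathcal E_{A,B}(u)+(\nu_0-\nu)\|u\|_\Sigma^2 .$$

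The variational inequality for $(PL)$ and (3.6) give

$$D(u')-D(u)\ge-\nu\|u'-u\|_\Sigma^2\qquad\text{for all }u,u'\in\mathcal D_{ad}.$$

Exchanging $u$ and $u'$ and subdividing the segment between them, we see that $D$ is constant on $\mathcal D_{ad}$.

If $A>0$, Lemma 2.1(b) now implies $\int_\Sigma|u|^{5/2}\le C(1+\|u\|_\Sigma^2)$ on $\mathcal D_{ad}$. Take $0\ne g\in\mathcal D$ and $c>0$. By the compactness in Theorem 1.2, $\hat u+cg\cos(kt)\in\mathcal D_{ad}$ for large $k$. Letting $k\to\infty$ gives $c^{5/2}\le C(1+c^2)$ for all $c>0$, which is false.

Thus $A=0$, and $D(u)=(\sqrt2B^{1/4}+\nu_0-\nu)\|u\|_\Sigma^2$. Since $D$ is constant, the coefficient vanishes. $\square$

### 3.3. Consequences for the choice of parameters

Theorems 3.1 and 3.3 give the following table, where $c_0,A>0$ and $c_1\ge0$.

| $\nu_0$ | $\kappa$ | $\varepsilon$ | Behavior as $\lambda\to0$ |
|---|---|---|---|
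| $\nu$ | $0$ | $c_0\lambda^{1+c_1}$ | consistent if and only if $c_1<1$ |
| $0$ | fixed, positive | any $\varepsilon\to0$ | the control cost disappears |
| $0$ | $(\nu^4/(4\varepsilon))^{1/3}$ | $c_0\lambda^{1+c_1}$ | consistent if and only if $c_1<1/2$ |
| $0$ | $(A/\lambda)^{1/2}$ | $0$ | the control cost becomes $\frac12\mathcal E_{A,0}$ |
| $\nu$ | fixed, positive | $0$ | consistent |

The first row shows that the restriction $c_1<1$ in [11] is sharp. The second contains the variant proposed there.

By (C3), the weight in the third row is asymptotically the only one that can repair this variant. The rule $\varepsilon=\lambda^{3/2}$ used in the experiments of [11] lies exactly at the threshold, and with this rule no weight makes the variant consistent.

The last row shows that a fixed volume term, added to the control cost, makes the parameter $\varepsilon$ unnecessary.

These are asymptotic statements for fixed $\alpha$ and bilateral bounds. They do not predict the accuracy obtained on a fixed grid.

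## 4. Chattering of the regular Lagrange multipliers

### 4.1. Optimality conditions

In this section $\varepsilon=0$ and $\kappa>0$. We fix the parameters, drop the index $n$, and write $w=y+\lambda v$ for the optimal solution.

The functions $y$ and $z$ are continuous in $\bar Q$. To see this, let $y\in L^p(Q)$ with $2\le p<\infty$. Then $v=(w-y)/\lambda\in L^p(Q)$ and $z\in W_p^{2,1}(Q)$. Hence $u\in L^{\tilde p}(\Sigma)$ for every finite $\tilde p\ge p$ with $1/\tilde p\ge1/p-1/(N+1)$. Interpolation in Theorem 1.2 gives $y\in L^{\tilde p}(Q)$. After finitely many steps, $y$ is continuous and $v$ is bounded, so $z$ is continuous as well.

As in [11, Section 3.1], the multiplier $\mu=\mu_b-\mu_a$ is given by

$$\mu=-(\lambda+SS^*)^{-1}J'(v)\in L^2(Q).$$

The variational inequality in the variable $w$ shows that $w=y_b$ where $\mu>0$ and $w=y_a$ where $\mu<0$. If $H$ denotes the map $v\mapsto z$, then

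$$\lambda\mu=-SS^*(\mu+y-y_d+\nu_0v)-\kappa H^*z .$$

Since $LS=0$ and $LH^*=I$, the function $q=\lambda^2\mu/\kappa$ satisfies

$$Lq=-\lambda z,\qquad L^*Lq=\Delta^2q-q_{tt}=y-w .\tag{4.1}$$

In particular, $q$ is continuous in $Q$, and $q$ and $Lq$ belong to $W^{2,1}_{2,loc}(Q)$. Derivatives of a Sobolev function vanish almost everywhere on its zero set. Applying this to $q$ and then to $Lq$, we find, almost everywhere,

$$L^*Lq=\begin{cases}y-y_b&\text{where }q>0,\\ 0&\text{where }q=0,\\ y-y_a&\text{where }q<0.\end{cases}\tag{4.2}$$

The next lemma shows that a sufficiently small $q$ vanishes where the state stays away from the bounds. Let $K_\rho=\{|x|<\rho,\ |t|<\rho^2\}$.

**Lemma 4.1.** *For $m,M>0$ there is $\delta>0$ with the following property. If $q\in C(K_1)$ satisfies*

$$|L^*Lq|\le M,\qquad q\,L^*Lq\le-m|q|,\qquad\|q\|_{L^1(K_1)}\le\delta ,$$

*then $q(0,0)=0$.*

*Proof.* Interior estimates for $L^*$ and then for $L$ show that $q\in W^{2,1}_{2,loc}$ and bound a Hölder norm of $q$ on $K_{3/4}$ by $C(M+\delta)$. Hence $\sup_{K_{1/2}}|q|\le\omega(\delta)$, where $\omega(\delta)\to0$ as $\delta\to0$.

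Let $\xi$ be a cutoff function supported in $K_{1/2}$ and equal to one on $K_{1/4}$. Integration by parts gives

$$\int\xi^2|\nabla q|^2\le\int\xi^2|q||\Delta q|+C\int_{K_{1/2}}q^2 .$$

Together with Young's inequality, this yields

$$\int\xi^4q\,L^*Lq=\int\big(\Delta q\,\Delta(\xi^4q)+q_t(\xi^4q)_t\big)\ge-C\int_{K_{1/2}}q^2 .$$

Therefore $m\|q\|_{L^1(K_{1/4})}\le C\omega(\delta)\delta$. Choose $\delta$ such that $4^{N+6}C\omega(\delta)\le m$. Then $4^4q(x/4,t/16)$ satisfies all hypotheses again. By iteration, $4^{4j}|q(0,0)|\le\omega(\delta)$ for all $j$. $\square$

### 4.2. Sign changes along normals

Let $O$ be the set of all $P\in\Sigma$ such that $u(P)\ne0$ and, for some $\rho\in(0,d_0)$,

$$y_a<y<y_b\ \text{ on }\{P_r:0\le r\le\rho\},\qquad \mu=0\ \text{ near }P_\rho .\tag{4.3}$$

By continuity of $u$ and $y$, the set $O$ is open.

**Lemma 4.2.** *For all $P$ in a dense $G_\delta$-subset of $O$, the function $r\mapsto\mu(P_r)$ changes sign infinitely often in $(0,d_0)$.*

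*Proof.* Call $r_1<\dots<r_k$ an *alternation* at $P$ if the values $q(P_{r_i})$ are nonzero and alternate in sign. The points with an alternation of length $k$ form an open set. By Baire's theorem, it suffices to show that the lengths are unbounded on every nonempty open set $U\subset O$.

After shrinking $U$, we may assume that (4.3) holds with one $\rho$ for all $P\in U$. We may also assume that $q(P_r)=0$ for $P\in U$ and $\rho'\le r\le\rho$, with some $\rho'<\rho$. Since $Lq=-\lambda z$ and $u\ne0$ on $U$, the function $q$ does not vanish identically on these normal segments.

Suppose that the lengths of the alternations in $(0,\rho)$ are bounded on $U$. Take a longest one, $r_1<\dots<r_k$, at a point $P^0$. By symmetry we may assume $q(P^0_{r_k})>0$. This alternation persists in a neighborhood $U'\subset U$ of $P^0$. By maximality, (4.2) and (4.3),

$$q\ge0\quad\text{and}\quad L^*Lq\le0\qquad\text{in }W=\{P_r:P\in U',\ r_k<r<\rho\}.$$

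We now use a convexified surface, as in Holmgren's uniqueness argument. Let $\Lambda$ be the support of $q$ in $W$, and put $\phi(P_r)=r-M|P-P^0|^2$. For large $M$, the sets $\Lambda\cap\{\phi\ge c'\}$ with $c'>r_k$ are compact. Moreover, $c=\max_\Lambda\phi>r_k$.

Set $\sigma=(\phi-c+\tau)_+$ with a small $\tau>0$. On $\Lambda$ we have $\sigma\le\tau$, $|\nabla\phi|\ge1$ and

$$L^*L(\sigma^5)=120|\nabla\phi|^4\sigma+O(\sigma^2)\ge\sigma .$$

The supports of $q$ and $\sigma$ meet in a compact subset of $W$, so we may integrate by parts. We obtain the contradiction

$$0<\int_Wq\sigma\le\int_Wq\,L^*L(\sigma^5)=\int_W\sigma^5L^*Lq\le0 .\qquad\square$$

It remains to show that $O$ is large for small $\lambda$.

**Theorem 4.3.** *Let the assumptions of Theorem 3.1(i) hold with $\varepsilon_n=0$, and set*

$$\Sigma^*=\{P\in\Sigma:\ u^*(P)\ne0,\ \ y_a(P)<(Su^*)(P)<y_b(P)\}.$$

*Then there are open sets $O_n\subset\Sigma$ with $|\Sigma^*\setminus O_n|\to0$ such that $r\mapsto\mu_n(P_r)$ changes sign infinitely often for all $P$ in a dense $G_\delta$-subset of $O_n$. If $A>0$, then $\Sigma^*=\{u^*\ne0\}$ up to a null set.*

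*Proof.* Let $O_n$ be the set from Lemma 4.2. Apply Lemma 2.3 to $\hat u$ and put $\hat w_n=S\hat u+\lambda_n\hat v_n$. Convexity and complementarity give, for large $n$,

$$\eta'\|\mu_n\|_{L^1(Q)}\le(\mu_n,w_n-\hat w_n)\le J_n(\hat v_n)-J_n(v_n)\le C .$$

Since $\lambda_n^2/\kappa_n\to0$, it follows that $q_n\to0$ in $L^1(Q)$.

Moreover, $y_n\to y^*=Su^*$ locally uniformly in $Q$. Consider a point of $Q$ where $y_a<y^*<y_b$. By (4.2), Lemma 4.1 applies for large $n$, after a fixed rescaling, at all nearby points. Thus $\mu_n$ vanishes near this point for large $n$.

We also have $y_n\to y^*$ in $L^2(0,T;H^1(\Omega))$, and hence

$$|u_n-u^*|(P)+\sup_{0\le r\le d_0}|y_n-y^*|(P_r)\to0\qquad\text{in }L^2(\Sigma).$$

Every subsequence has a further subsequence along which this convergence holds almost everywhere. For almost every $P\in\Sigma^*$, the function $r\mapsto y^*(P_r)$ is continuous up to $r=0$, so the bounds are strict on some segment $0\le r\le\rho$. Such a point belongs to $O_n$ for all large $n$ in the further subsequence. By dominated convergence, $|\Sigma^*\setminus O_n|\to0$ along it, and therefore along the whole sequence.

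The last assertion follows from Remark 3.2. $\square$

**Remark 4.4.** Each of these normals passes infinitely often between open sets on which the lower and the upper regularized bound are active. The theorem also covers the consistent choice $\nu_0=\nu$, $\varepsilon=0$ with fixed $\kappa>0$. For that choice, chattering occurs for all small $\lambda$ even if the constraints of $(PB)$ are nowhere active, as long as $\bar u\ne0$.
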